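# Smoothed Variational Estimates Recover the Score Function from a Small ELBO Gap per Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that a variational posterior only has to be accurate *per dimension* to yield an accurate score function. The usual variational estimate in an energy-based latent variable model (EBLVM) lacks this property: in dimension $d$, its squared bias can be of order $d$ while the KL divergence between the posteriors is $O(\log d)$. We repair the estimate by adding a little Gaussian noise to its input and averaging. Suppose the evidence lower bound (ELBO) on noisy data is within $\Delta$ nats of the best possible value. Then the squared bias, averaged over noise levels, is $O(\sqrt{d\Delta})$. This holds for every data distribution with finite variance, every variational posterior, and every energy whose curvature in the visible variables is bounded above. The rate is optimal among estimates built from variational posteriors at the input's noise level or higher. At every fixed noise level, a variant nearly matches the Bayes denoiser for slightly larger noise, up to a dimension-free term linear in $\Delta$. As a consequence, averaging any near-optimal lossy compressor removes the factor-two loss of compression-based denoising, for arbitrary sources. An analogous bound holds for masked discrete data.

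## 1 Introduction

Energy-based latent variable models (EBLVMs) are hard to work with because both the partition function and the posterior are intractable. Methods based on the *score function* (Hyvärinen, 2005; Vincent, 2011) avoid the partition function. To handle the posterior, Bao et al. (2021) replace it by a variational posterior, which gives their variational estimate of the score, VaES. They bound its bias by the square root of the KL divergence or the Fisher divergence between the two posteriors.

These bounds leave the high-dimensional case open. The KL bound comes from Pinsker's inequality and is trivial once the divergence exceeds two nats. Yet $d$ independent coordinates with an error of $\varepsilon$ each already give a divergence of $\varepsilon d$. The Fisher bound needs bounded Stein factors, which is a mixing assumption on the posterior. It is therefore natural to ask whether a small gap in *nats per dimension* is enough, with no assumption on the posterior.

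In this paper, we answer this question. For VaES the answer is no (Theorem 4). For a *smoothed variational estimate of the score* (SVaES), which averages over noisy copies of the input, the answer is yes. Its bias obeys a dimension-free inequality (Theorem 1). The inequality gives the rate $\sqrt{d\Delta}$ on average over noise levels (Theorem 2), which is sharp (Theorem 5). It also gives a guarantee at every noise level, including at phase transitions (Theorem 3). The model may be misspecified, its posterior may be multimodal, and the variational posterior may be a point mass that jumps with its input.

We apply the results to score matching (Sec. 3), to denoising by lossy compression (Sec. 4) and to masked discrete data (Sec. 5).

## 2 Method

Let $x\sim p_D$ be a random vector in $\mathbb R^d$ with $\mathbb E\|x\|^2<\infty$. We index noise levels by the *precision* $t=\sigma^{-2}$. Let $v_t\sim\mathcal N(x,I/t)$ have marginal density $p_t$, and put
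$$m_t=\mathbb E[x\mid v_t],\qquad M(t)=\mathbb E\|x-m_t\|^2 .$$
The Bayes risk $M$ is nonincreasing, and $M(t)\le d/t$. By Tweedie's formula, $\nabla\log p_t(v_t)=t(m_t-v_t)$. Estimating the score is thus the same as estimating $m_t$, and we state errors in terms of $m_t$.

An EBLVM for $p_t$ is a distribution $p_\theta(v,h)\propto e^{-\mathcal E_\theta(v,h)}$. Here $h$ lies in any standard Borel space with a $\sigma$-finite base measure. A variational posterior $q_\phi(h|v)$ is any Markov kernel. All logarithms are natural.

**Definition 1.** Let $\kappa\ge1$. The EBLVM is *$\kappa$-smooth at precision $t$* if its energy is differentiable in $v$ and, for all $v,w,h$,
$$\mathcal E_\theta(v+w,h)\le \mathcal E_\theta(v,h)+w^\top\nabla_v\mathcal E_\theta(v,h)+\tfrac{\kappa t}{2}\|w\|^2 .$$

This holds with $\kappa=1$ whenever $p_\theta(v|h)$ is a distribution convolved with $\mathcal N(0,I/t)$. Examples are Gaussian decoders and Gaussian restricted or deep Boltzmann machines with visible variance $1/t$. The dependence on $h$ is unrestricted.

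**Definition 2.** The *gap* of $(p_\theta,q_\phi)$ at precision $t$ is
$$\mathrm{KL}\big(p_t(v)q_\phi(h|v)\,\|\,p_\theta(v,h)\big)=\mathrm{KL}(p_t\|p_\theta)+\mathbb E_{p_t}\mathrm{KL}\big(q_\phi(h|v)\,\|\,p_\theta(h|v)\big).$$

The gap is the expected negative ELBO minus the entropy of $p_t$. If the model is well specified, the gap is the average KL divergence between the posteriors, and the score of $p_t$ is the model's score.

### 2.1 Smoothed Variational Estimate of the Score Function

Define the *reconstruction*
$$\hat x(v,h)=v-t^{-1}\nabla_v\mathcal E_\theta(v,h).$$
For a Gaussian decoder with variance $1/t$, this is the decoder mean. VaES averages $t(\hat x(v,h_i)-v)$ over samples $h_i\sim q_\phi(\cdot|v)$.

Our estimate takes an input $v$ at a slightly higher precision $u=t+\delta$. Independently for $i=1,\dots,L$, draw
$$v^{(i)}\sim\mathcal N\big(v,(t^{-1}-u^{-1})I\big),\qquad h_i\sim q_\phi(\cdot\,|\,v^{(i)}),$$
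and set
$$\hat D(v)=\frac1L\sum_{i=1}^L\hat x(v^{(i)},h_i),\qquad \mathrm{SVaES}(v)=u\big(\hat D(v)-v\big).\tag{1}$$
Let $D(v)$ be the expectation of $\hat D(v)$ over these draws. The bias of SVaES at $v_u$ is $u(D(v_u)-m_u)$.

**Remark:** The estimate uses samples from $q_\phi$ and gradients of the energy. It never evaluates the density of $q_\phi$.

### 2.2 Bounding the Bias per Dimension

**Theorem 1.** *(One model, proof in Appendix A) Let $0<\delta<t$ and $u=t+\delta$. Suppose the EBLVM is $\kappa$-smooth at precision $t$ and the gap is at most $\Delta$. Then*
$$\mathbb E\|D(v_u)-m_u\|^2\le 8\kappa\Big(\frac{\Delta}{\delta}+M(t-\delta)-M(t+\delta)\Big),\tag{2}$$
$$\mathbb E\|\hat D(v_u)-D(v_u)\|^2\le\frac{4\kappa(d+2\Delta)}{Lt}.\tag{3}$$

The idea is to view the observations as a path that gains precision over time. A small gap forces the increment on $[t-\delta,t]$ to look as if it had drift $\hat x$. The increment on $[t,t+\delta]$, which the variational posterior has not seen, has drift close to $m_{t-\delta}$. Given the two endpoints of the path, these increments are exchangeable. So the two drifts must agree on average.

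The second term in Eq. (2) depends only on the data, and it telescopes across noise levels. Suppose we have a model and a variational posterior at each precision, depending measurably on the precision. Fix $\eta$, let $D_u$ be the mean estimate with $\delta=\eta u$, and define
$$\mathcal B=\int_{u_0}^{u_1}\mathbb E\|D_u(v_u)-m_u\|^2\,du,\qquad \ell=\log(u_1/u_0).$$
This is the squared bias of the score with the usual weight $\sigma^2$, integrated over $\log u$ (Song & Ermon, 2019). Integrated score errors of this type control diffusion samplers (Chen et al., 2023). The zero score achieves at most $d\ell$, so that is the trivial scale.

**Theorem 2.** *(Average over noise levels, proof in Appendix B) Let $k\le d$ satisfy $aM(a)\le k$ for all $a\in[u_0/2,u_1]$; the choice $k=d$ is always valid. Suppose that at these precisions the models are $\kappa$-smooth and the gaps are at most $\Delta\in(0,k]$. With $\eta=\frac14\sqrt{\Delta/k}$,*
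$$\mathcal B\le 40\,\kappa\,(1+\ell)\sqrt{k\Delta}.$$
*Using $L$ samples adds at most $16\kappa d\ell/L$ to the integrated squared error.*

Thus a gap of $\varepsilon$ nats per dimension gives a squared error of $O(\sqrt\varepsilon)$ per dimension from $\lceil\varepsilon^{-1/2}\rceil$ samples, whatever $d$ is.

At a phase transition $M$ drops abruptly, and Eq. (2) is weak there. We remove this term by choosing the precision of each sample at random. Fix $u>0$, $\eta\in(0,\frac12]$ and an integer $J\ge1$, and let
$$t_j=(1-\eta)u+\frac{(2j-1)\eta u}{2J},\qquad w_j\propto\Big(1-\frac1{8\kappa}\Big)^{j},\qquad j=1,\dots,J.$$
Let $\hat D^{\rm mix}$ be the average in Eq. (1) when each sample independently uses precision $t_j$ with probability $w_j$.

**Theorem 3.** *(Every noise level, proof in Appendix B) Suppose the models at $t_1,\dots,t_J$ are $\kappa$-smooth and their gaps are at most $\Delta$. Then*
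$$\mathbb E\|\hat D^{\rm mix}(v_u)-x\|^2\le\frac{M((1-\eta)u)}{1-e^{-J/(8\kappa)}}+\frac{16\kappa J\Delta}{\eta u}+\frac{8\kappa(d+2\Delta)}{Lu}.$$

**Remark:** Theorem 1 also gives a condition under which VaES itself works. Suppose $f(v)=\mathbb E_{q_\phi(h|v)}\hat x(v,h)$ is $\Lambda$-Lipschitz. Since $D(v_u)=\mathbb E[f(v_t)|v_u]$,
$$\mathbb E\|f(v_t)-D(v_u)\|^2\le\mathbb E\|f(v_t)-f(v_u)\|^2\le\Lambda^2d\delta/t^2.$$
Also $\mathbb E\|m_u-m_t\|^2=M(t)-M(u)$. Together with Eq. (2), these give
$$\mathbb E\|f(v_t)-m_t\|^2\le 3\Lambda^2d\delta/t^2+27\kappa\big(\Delta/\delta+M(t-\delta)-M(t+\delta)\big).$$

### 2.3 Lower Bounds

Both lower bounds use the *canonical model*, in which $h\sim p_D$ and $v\sim\mathcal N(h,I/t)$. It is well specified and $1$-smooth at every precision, and $\hat x(v,h)=h$. The first bound shows that smoothing cannot be dropped.

**Theorem 4.** *(Failure of VaES, proof in Appendix C) For all large $d$, there are a data distribution and variational posteriors $q_t$ for its canonical models such that $\mathrm{KL}(q_t(\cdot|v)\,\|\,p(\cdot|v))\le4\log d$ for every $t$ and $v$, while*
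$$\int_1^2\mathbb E\big\|\mathbb E_{q_t(h|v_t)}[\hat x]-m_t\big\|^2\,dt\ge \frac d{18}.$$

On the same instance, SVaES has $\mathcal B=O(\sqrt{d\log d})$ by Theorem 2.

The second bound shows that the rate cannot be improved. Call a rule $F_u$ *admissible* if it sees only $v_u$, the map $\hat x$, and complete descriptions of the kernels $q_t$ for $t\le u$. These are the precisions that can be reached from $v_u$ by adding noise. The rule may be randomized and computationally unbounded. VaES and both versions of SVaES are admissible.

**Theorem 5.** *(Optimal rate, proof in Appendix C) Let $d$ be large and $d^{1/3}\log d\le\Delta\le d$. There is a random data distribution, with variational posteriors for its canonical models, such that the expected gap is at most $\Delta$ at every precision and every admissible rule satisfies*
$$\int_1^2\mathbb E\|F_u-m_u\|^2\,du\ge\frac{\sqrt{d\Delta}}{60}.$$
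*The expectation includes the random instance.*

Eq. (2) is affine in the gap, so Theorem 2 with $k=d$ holds in expectation for such instances. The two bounds therefore match up to a constant. Some restriction on access is needed, since an unbounded rule that knows $p_D$ can compute $m_u$.

## 3 Learning with Score Matching

In this section, we use SVaES to compare score matching with maximization of the ELBO. The ELBO of an EBLVM contains the partition function. The denoising objective
$$\mathcal J(\theta,\phi)=\int_{u_0}^{u_1}\mathbb E\|D_u(v_u)-x\|^2\,du$$
does not. Two independent reconstructions $\hat x_1,\hat x_2$ of the same $v_u$ give the unbiased estimate $(\hat x_1-x)^\top(\hat x_2-x)$ of its integrand.

**Corollary 1.** *Suppose a class of pairs $(\theta,\phi)$ contains one pair that satisfies the assumptions of Theorem 2, and fix $\eta$ as there. Then every pair that minimizes $\mathcal J$ over the class to within $\varepsilon$ has $\mathcal B\le\varepsilon+40\kappa(1+\ell)\sqrt{k\Delta}$.*

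*Proof.* By orthogonality, $\mathcal J=\mathcal B+\int_{u_0}^{u_1}M(u)\,du$. Compare with the given pair. ∎

The guarantee is about the learned score estimate. It makes no claim about the marginal $p_\theta(v)$ at the minimizer.

**Remark:** Known free-energy bounds now become score bounds. For an Ising distribution with coupling matrix $A$, the posterior in the canonical model is again Ising with couplings $A$. Its best product approximation has KL divergence $O((d\|A\|_F)^{2/3})$ (Jain et al., 2019; Eldan, 2020). For fixed $\ell$ and $\|A\|_F^2=o(d)$, Theorem 2 gives $\mathcal B/d=O((\|A\|_F^2/d)^{1/6})$, with no high-temperature condition.

## 4 Denoising with Lossy Compression

In this section, the variational posterior is a compressor. Donoho (2002) proposed to denoise by compressing the observation at a distortion equal to the noise level. He found that the reconstruction behaves like a posterior sample, so its squared error is twice the Bayes risk. We show that averaging removes the factor two.

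A *code* consists of a countable set $\mathcal C\subset\mathbb R^d$, lengths with $\sum_{c\in\mathcal C}e^{-\mathrm{len}(c)}\le1$, and a map $v\mapsto c(v)\in\mathcal C$. Its *redundancy* at precision $t$ is
$$\mathbb E\Big[\mathrm{len}(c(v_t))+\frac t2\|v_t-c(v_t)\|^2\Big]-I(x;v_t)-\frac d2 .$$
The rate–distortion function of $v_t$ at distortion $d/t$ equals $I(x;v_t)$. For a code with this distortion, the redundancy is therefore its excess rate.

**Corollary 2.** *(Proof in Appendix B) Take codes at $t_1,\dots,t_J$ with redundancy at most $\Delta$. Compress $L$ noisy copies of $v_u$, drawn as in Theorem 3 with $\kappa=1$, and let $\bar c$ be the average reconstruction. Then*
$$\mathbb E\|\bar c-x\|^2\le\frac{M((1-\eta)u)}{1-e^{-J/8}}+\frac{16J\Delta}{\eta u}+\frac{8(d+2\Delta)}{Lu}.$$

In particular, fix $u$ and take any sequence of sources, with codes of redundancy $o(d)$ uniformly on $[u/2,u]$. Letting $\eta\to0$ and $J,L\to\infty$ slowly gives
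$$\mathbb E\|\bar c-x\|^2\le M\big((1-o(1))u\big)+o(d).$$
No stationarity or ergodicity is needed, and the compressor is used as a black box.

**Remark:** Such codes exist for every source of bounded power. The strong functional representation lemma (Li & El Gamal, 2018) writes a posterior sample as a function of $v_t$ and an independent seed. Its entropy given the seed is at most $I+\log(1+I)+O(1)$, where $I=I(x;v_t)$. Fixing the best seed gives redundancy $O(\log d)$.

## 5 Estimating Conditionals with Masking

In this section, we carry the argument over to discrete data, where single-coordinate conditionals play the role of the score. Let $x$ have any distribution on $\mathcal A^d$, with $\mathcal A$ finite. Now $v_t$ reveals each coordinate independently with probability $t$ and masks the rest. Write $v_t^{-i}$ for $v_t$ with coordinate $i$ masked, and put
$$P_i^t=\mathrm{Law}(x_i\mid v_t^{-i}),\qquad \mathcal H(t)=\sum_{i=1}^d H(x_i\mid v_t^{-i}).$$

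The model draws $h\in\mathcal A^d$ from any prior and masks it in the same way. A variational posterior is then an imputation rule, and its gap is as in Definition 2. Given $v_u^{-i}$ with $u=t+\delta$, mask each revealed coordinate with probability $\delta/u$ and impute. Let $D_i$ be the resulting law of $h_i$.

**Theorem 6.** *(Masking, proof in Appendix D) Let $0<\delta\le\min(t,1-t)$, and suppose the gap at $t$ is at most $\Delta$. Then*
$$\sum_{i=1}^d\mathbb E\,\mathrm{TV}(D_i,P_i^u)^2\le24|\mathcal A|\Big(\frac\Delta\delta+\mathcal H(t-\delta)-\mathcal H(t+\delta)\Big).$$

The difference of entropies integrates over $t$ to at most $2\delta d\log|\mathcal A|$. For a fixed alphabet, this again gives the rate $\sqrt{d\Delta}$.

## 6 Related Work

**Bounding variational error.** Variational posteriors were combined with score matching by Bao et al. (2020; 2021), and Saremi (2020) trains an ELBO with a denoising loss. General bounds on posterior means use tail conditions together with a small divergence (Huggins et al., 2020), or functional inequalities (Guillin et al., 2009). Mei & Wu (2023) assume that a variational denoiser is accurate per dimension, and verify this for Ising models at high temperature. These results concern the variational mean itself. Theorem 4 shows that a small gap alone cannot control that mean.

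**Denoising by compression and by added noise.** Weissman & Ordentlich (2005) extend Donoho's analysis to stationary finite-alphabet sources, where empirical block statistics can be used to post-process the reconstruction. Song et al. (2025) determine the exact loss of good codes for stationary mixing sources; for squared error it is twice the Bayes risk. The link between redundancy and the backward channel of a code is known (Kostina & Verdú, 2015). Averaging over perturbed inputs is also an old idea (Breiman, 1996). The closest algorithm is that of Simon et al. (2019), who average sparse-coding solutions over added noise. They observe numerically that the plain average approximates the Bayes estimator. Our contribution is a guarantee for such averaging that holds for arbitrary distributions.

**Proof techniques.** Lemma 1 is the known sub-Gaussian property of scores (Negrea, 2022; Altschuler & Chewi, 2024). Averaging over noise levels to avoid phase transitions is standard in pinning and stochastic localization (Montanari, 2008; Eldan, 2020). Theorem 4 uses a selection rule similar to that of Li & El Gamal (2018). Theorem 5 combines the soft-covering calculation (Hayashi, 2006) with the jump in the Bayes risk of random codes (Merhav et al., 2010). To our knowledge, the exchangeability argument behind Theorems 1 and 6 is new.

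## 7 Conclusion

A small ELBO gap per dimension does not make the usual variational score estimate accurate, but it does make the smoothed estimate accurate. No assumption on the posterior is needed, and the rate $\sqrt{d\Delta}$ is optimal among admissible rules. The bounds are averages over the data. They include the misfit of the model, so they do not describe the score of a model far from the data. A per-dimension theory for the gradient of the score with respect to the parameters remains open.

## A Proof of Theorem 1

**Lemma 1.** *Let $R$ be a positive differentiable probability density on $\mathbb R^d$, and let $\psi=\nabla\log R$. Suppose that for all $y,w$,*
$$\log R(y+w)\ge\log R(y)+w^\top\psi(y)-\tfrac b2\|w\|^2 .$$
*Then every probability measure $Q$ with $\mathrm{KL}(Q\|R)<\infty$ satisfies*
$$\mathbb E_Q\|\psi\|^2\le4b\,\mathrm{KL}(Q\|R)+2bd\log2,\qquad\|\mathbb E_Q\psi\|^2\le2b\,\mathrm{KL}(Q\|R).$$

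*Proof.* Exponentiate the assumption and integrate over $y$. This gives $\mathbb E_Re^{w^\top\psi}\le e^{b\|w\|^2/2}$. Averaging over $w\sim\mathcal N(0,I/(2b))$ gives $\mathbb E_Re^{\|\psi\|^2/(4b)}\le2^{d/2}$.

Now use the Donsker–Varadhan inequality $\mathbb E_Qf\le\mathrm{KL}(Q\|R)+\log\mathbb E_Re^f$. The choice $f=\|\psi\|^2/(4b)$ gives the first claim. The choice $f=w^\top\psi$ with $w=\mathbb E_Q\psi/b$ gives the second. ∎

We couple all precisions. Let $B$ be a standard Brownian motion independent of $x$, and put $y_a=ax+B_a$ and $v_a=y_a/a$. We use three standard facts, for $0<r<t$.

1. Given $x$ and $(y_a)_{a\ge t}$, the law of $y_r$ is $\mathcal N\big(\frac rty_t,\frac{r(t-r)}tI\big)$. Equivalently, $v_r$ is $v_t$ plus independent noise of variance $1/r-1/t$.
2. Consequently, $y_t$ is sufficient for $x$ given the path up to time $t$. The process $(m_a)$ is a martingale, and $\mathbb E\|m_t-m_r\|^2=M(r)-M(t)$.
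3. $I(x;y_t)=\frac12\int_0^tM(a)\,da$ (Guo et al., 2005).

*Proof of Theorem 1.* Put $r=t-\delta$ and $\omega=M(r)-M(u)$. Draw $h\sim q_\phi(\cdot|v_t)$ using independent randomness, and write $\hat x=\hat x(v_t,h)$. By Fact 1, $D(v_u)=\mathbb E[\hat x\mid y_u]$. Let $Q$ be the law of $(h,y_t,y_r,y_u)$. All expectations refer to this true process.

**Step 1: a reference law.** Define a law $R$ by drawing, in order,

- $h$ from its marginal under $Q$;
- $y_t=tv$ with $v\sim p_\theta(v|h)$;
- $y_r\sim\mathcal N\big(\frac rty_t,\frac{r\delta}tI\big)$;
- $y_u\sim\mathcal N(y_t+\delta m_r,\delta I)$, where $m_r$ is the same function of $y_r$ as under $Q$.

We compute $\mathrm{KL}(Q\|R)$ by the chain rule. The first and third draws contribute zero. The second contributes
$$\mathbb E\,\mathrm{KL}\big(Q(v_t|h)\,\|\,p_\theta(v|h)\big)\le\Delta,\tag{4}$$
by the chain rule applied to Definition 2.

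For the fourth draw, note that $h$ is independent of $y_u$ given $(y_r,y_t)$. Given $(x,y_r,y_t)$, the law of $y_u$ is $\mathcal N(y_t+\delta x,\delta I)$, whose divergence from the reference is $\frac\delta2\|x-m_r\|^2$. The divergence of a mixture is the average divergence of its components minus the mutual information. By Facts 2 and 3, the fourth contribution is therefore
$$\frac\delta2M(r)-I(x;y_u\mid y_r,y_t)=\frac\delta2M(r)-\frac12\int_t^uM(a)\,da\le\frac{\delta\omega}2 .$$
Hence $\mathrm{KL}(Q\|R)\le\Delta+\delta\omega/2$.

**Step 2: the score of the midpoint.** Under $R$, the conditional log-density of $y_t$ given $(h,y_r,y_u)$ is, up to a constant,
$$-\mathcal E_\theta(y_t/t,h)-\frac t{2r\delta}\Big\|y_r-\frac rty_t\Big\|^2-\frac1{2\delta}\|y_u-y_t-\delta m_r\|^2 .$$
Since $r/t=1-\delta/t$, its gradient in $y_t$ is
$$\psi=\hat x-m_r+\frac{y_r+y_u-2y_t}{\delta}.\tag{5}$$
This density satisfies the assumption of Lemma 1 with
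$$b=\frac\kappa t+\frac r{t\delta}+\frac1\delta=\frac2\delta+\frac{\kappa-1}t\le\frac{2\kappa}\delta .$$

Apply Lemma 1 conditionally on $(h,y_r,y_u)$. By the chain rule, the expected conditional divergence is at most $\mathrm{KL}(Q\|R)$. So $\psi$ is square integrable, and
$$\mathbb E\big\|\mathbb E[\psi\mid h,y_r,y_u]\big\|^2\le\frac{4\kappa\Delta}\delta+2\kappa\omega .\tag{6}$$

**Step 3: exchangeability.** The vector $y_r+y_u-2y_t=B_r+B_u-2B_t$ is a centered Gaussian. Its covariance with $B_u$ is $(r+u-2t)I=0$. It is thus independent of $(x,B_u)$, and hence of $y_u$. Conditioning Eq. (5) on $y_u$ gives
$$D(v_u)-m_u=\mathbb E[\psi\mid y_u]+\mathbb E[m_r-m_u\mid y_u].$$
By Jensen's inequality, Eq. (6) and Fact 2,
$$\mathbb E\|D(v_u)-m_u\|^2\le\frac{8\kappa\Delta}\delta+(4\kappa+2)\omega .$$
This proves Eq. (2).

**Step 4: the variance.** Apply Lemma 1 to $p_\theta(v|h)$ with $b=\kappa t$, and use Eq. (4). This gives
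$$\mathbb E\|\nabla_v\mathcal E_\theta(v_t,h)\|^2\le\kappa t(4\Delta+2d\log2).$$
For any $u\in[t,2t]$ we have $\mathbb E\|v_t-v_u\|^2\le d/(2t)$, and so
$$\mathbb E\|\hat x-v_u\|^2\le\frac dt+\frac{2\kappa(4\Delta+2d\log2)}t\le\frac{4\kappa(d+2\Delta)}t.\tag{7}$$
Given $v_u$, the $L$ reconstructions are i.i.d. Their variance is at most their second moment about $v_u$, which proves Eq. (3). ∎

## B Proof of Theorem 2, Theorem 3 and Corollary 2

*Proof of Theorem 2.* Put $c=1-2\eta\ge\frac12$ and $g(a)=aM(a)$. By Theorem 1,
$$\mathcal B\le8\kappa\Big(\frac{\Delta\ell}\eta+\int_{u_0}^{u_1}\big(M(cu)-M(u)\big)\,du\Big).$$
Since $0\le g\le k$ on $[cu_0,u_1]$, the integral equals
$$\Big(\frac1c-1\Big)\int_{u_0}^{u_1}g(cu)\frac{du}u+\int_{u_0}^{u_1}\big(g(cu)-g(u)\big)\frac{du}u\le\Big(\frac1c-1\Big)k\ell+k\log\frac1c .$$
We have $\log(1/c)\le1/c-1\le4\eta$, so this is at most $4\eta k(1+\ell)$. Substituting $\eta$ gives $\mathcal B\le8\kappa(1+5\ell)\sqrt{k\Delta}$.

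For the last claim, integrate Eq. (3), using $\Delta\le d$ and $t\ge3u/4$. ∎

*Proof of Theorem 3.* Put $\delta=\eta u/(2J)$ and $a_j=(1-\eta)u+2j\delta$. Then $t_j-\delta=a_{j-1}>0$ and $t_j+\delta=a_j\le u$. Let
$$G_j=M(a_0)-M(a_j),\qquad\gamma=1-\frac1{8\kappa},\qquad\text{so that}\quad w_j=\frac{(1-\gamma)\gamma^{j-1}}{1-\gamma^J}.$$

Let $\hat x_j$ be the reconstruction at precision $t_j$. By Fact 1, $\mathbb E[\hat x_j|v_u]$ is the conditional expectation of $\mathbb E[\hat x_j|v_{a_j}]$ given $(x,v_u)$. Jensen's inequality, orthogonality and Theorem 1 now give
$$\begin{aligned}\mathbb E\|\mathbb E[\hat x_j|v_u]-x\|^2&\le M(a_j)+8\kappa\Big(\frac\Delta\delta+G_j-G_{j-1}\Big)\\&=M(a_0)+\frac{8\kappa\Delta}\delta+8\kappa(\gamma G_j-G_{j-1}).\end{aligned}$$
Because $8\kappa(1-\gamma)=1$ and $G_0=0$, the last term telescopes under the weights:
$$\sum_{j=1}^Jw_j\,8\kappa(\gamma G_j-G_{j-1})=\frac{\gamma^JG_J}{1-\gamma^J}\le\frac{\gamma^JM(a_0)}{1-\gamma^J}.$$
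By convexity, the mean estimate $\sum_jw_j\mathbb E[\hat x_j|v_u]$ has risk at most $M(a_0)/(1-\gamma^J)+8\kappa\Delta/\delta$. Also $\gamma^J\le e^{-J/(8\kappa)}$.

The sampling error is centered given $(x,v_u)$, so its second moment adds to this risk. By Eq. (7) and $t_j\ge u/2$, it is at most $8\kappa(d+2\Delta)/(Lu)$. ∎

*Proof of Corollary 2.* For a code at precision $t$, take $h\in\mathcal C$ and $\mathcal E(v,h)=\mathrm{len}(h)+\frac t2\|v-h\|^2$. Let $q(\cdot|v)$ be the point mass at $c(v)$. The model is $1$-smooth, $\hat x=h$, and the prior mass of $h$ is at least $e^{-\mathrm{len}(h)}$. The gap is therefore at most
$$\mathbb E\Big[\log p_t(v_t)+\mathrm{len}(c(v_t))+\frac t2\|v_t-c(v_t)\|^2\Big]+\frac d2\log\frac{2\pi}t .$$
Since $-\mathbb E\log p_t(v_t)=I(x;v_t)+\frac d2\log\frac{2\pi e}t$, this equals the redundancy. Apply Theorem 3. ∎

## C Proof of Theorem 4 and Theorem 5

We first record some facts about the *Gaussian pair* $x\sim\mathcal N(0,I_n)$, $v\sim\mathcal N(x,I_n/t)$. Let $g_t$ be the density of $v$, and put
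$$\mu_t(v)=\frac{tv}{1+t},\qquad\lambda(c,v)=\frac{\mathcal N(v;c,I/t)}{g_t(v)},\qquad C(t)=\tfrac12\log(1+t).$$

- The posterior is $\mathcal N(\mu_t(v),I/(1+t))$, and $\lambda(\cdot,v)$ is its density with respect to $\mathcal N(0,I)$. In particular, $\mathbb E_{c\sim\mathcal N(0,I)}\lambda(c,v)=1$.
- The variable $\log\lambda(x,v)$ has mean $nC(t)$ and variance $nt/(1+t)\le n$.
- On $[0,2]$ we have $\frac16\le C'\le\frac12$.

*Proof of Theorem 4.* Here $n=d$. Let $N=\lceil e^d\rceil$ and $S=\sum_{j\le N}1/j\le d+2$. Draw $c_1,\dots,c_N$ independently from $\mathcal N(0,I)$, and set
$$p_D=\Big(1-\frac1d\Big)\mathcal N(0,I)+\frac1d\sum_{j=1}^N\frac{\delta_{c_j}}{jS}.$$
Call $j$ *good* for $(t,v)$ if $c_j$ has posterior mass at least $d^{-4}$ and $\|c_j-m_t(v)\|\ge\sqrt d/3$. Let $q_t(\cdot|v)$ be the point mass at the first good $c_j$. If there is none, let it be the exact posterior. Its KL divergence from the posterior is always at most $4\log d$.

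Fix $t\in[1,2]$, and draw $v\sim g_t$ independently of the atoms. We show that a good index exists with probability at least $1-e^{-1}-o(1)$, uniformly in $t$. This follows from three estimates.

(a) Let $A_v=\{c:\|c-\mu_t(v)\|\ge\sqrt d/2,\ 4\lambda(c,v)\le N\}$. For the Gaussian pair, $x\in A_v$ with probability $1-o(1)$. This follows from Chebyshev's inequality, since $1/(1+t)\ge\frac13$ and $C(t)<0.6$. So with probability $1-o(1)$ over $v$, we have $\mathbb E_c[1_{A_v}\lambda]\ge\frac12$. For such $v$,
$$\sum_{j=1}^N\Pr\big(c_j\in A_v,\ 4\lambda(c_j,v)\ge j\big)=\mathbb E_c\big[1_{A_v}\lfloor4\lambda\rfloor\big]\ge1 .$$
These events are independent given $v$. One of them occurs with probability at least $1-e^{-1}$.

(b) By Markov's inequality, $p_t(v)\le d\,g_t(v)$ with probability at least $1-1/d$.

(c) Let $E$ be the event that $x\sim p_D$ is an atom. Then $m_t-\mu_t=\mathbb E[(x-\mu_t)1_E\mid v_t]$. Averaged over the atoms, the law of $x$ given $E$ is $\mathcal N(0,I)$. So the average of $\mathbb E_{p_t}\|m_t-\mu_t\|^2$ is at most $\frac1d\cdot\frac d{1+t}\le\frac12$. Since $g_t\le2p_t$, we get $\|m_t(v)-\mu_t(v)\|\le\sqrt d/6$ with probability $1-o(1)$.

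Suppose all three events occur, and let $j$ come from (a). The posterior mass of $c_j$ is
$$\frac{\lambda(c_j,v)\,g_t(v)}{d\,jS\,p_t(v)}\ge\frac1{4d^2S}\ge d^{-4},$$
and $\|c_j-m_t(v)\|\ge\sqrt d/3$. So $j$ is good.

Since $p_t\ge(1-1/d)g_t$, a good index exists for $v_t\sim p_t$ with probability at least $\frac12$ when $d$ is large. The squared error is then at least $d/9$. Thus the integral in the theorem has expectation at least $d/18$ over the atoms, and some choice of atoms attains this value. ∎

*Proof of Theorem 5.* Let $K=\lceil2\sqrt{d/\Delta}\rceil\le3\sqrt{d/\Delta}$ and $n=\lfloor d/K\rfloor$. Uniformly over the allowed $\Delta$, for large $d$,
$$n/K\le\Delta/4,\qquad\sqrt n+K\log K=o(\Delta),\qquad n/K^2\to\infty,\qquad n\ge\sqrt{d\Delta}/4.\tag{8}$$

**The instance.** Split $x$ into $K$ independent blocks of dimension $n$, and set the remaining coordinates to zero. Let $s_j=1+(j-1)/K$. Let $\mathcal C_j$ consist of $N_j=\lceil e^{nC(s_j)}\rceil$ independent draws from $\mathcal N(0,I_n)$. Block $j$ has law $\frac12\mathcal N(0,I_n)+\frac12\mathrm{Unif}(\mathcal C_j)$.

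The kernel $q_t$ is a product over blocks. On block $j$ it is $\mathcal N(\mu_t(v),I/(1+t))$ if $t\le s_{j+1}$, and the exact posterior otherwise. On the remaining coordinates it is exact.

**The gap.** Only blocks with $t\le s_{j+1}$ contribute, so we may assume $t\le2$. On such a block, the KL divergence is minus the log posterior probability of the Gaussian component:
$$\log\Big(1+\frac1{N_j}\sum_{c\in\mathcal C_j}\lambda(c,v)\Big).$$
If the block comes from the Gaussian component, the expectation is at most $\log2$ by Jensen's inequality. If it is a codeword $x$, we apply Jensen's inequality to the other codewords. The expectation is then at most $\mathbb E\log(2+\lambda(x,v)/N_j)$, where $(x,v)$ is the Gaussian pair. The expected gap of the block is thus at most
$$1+\mathbb E\big(\log\lambda(x,v)-nC(s_j)\big)_+ .$$

At most two contributing blocks have $s_j<t+1/K$. For each of them, the last expectation is at most $n/(2K)+\sqrt n$. The $l$-th of the other blocks has $s_j-t\ge l/K$. Using $(z-a)_+\le z^2/(4a)$ with $a=nl/(6K)$, its last expectation is at most $3K/(2l)$. By Eq. (8), the total expected gap is at most
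$$K+\frac nK+2\sqrt n+\frac32K(1+\log K)\le\Delta .$$

**The error.** Fix $u\in[s_j+\frac1{2K},s_{j+1}]$. The kernels $(q_t)_{t\le u}$ do not depend on $\mathcal C_j$. Averaged over $\mathcal C_j$, block $j$ of $(x,v_u)$ is a Gaussian pair. It is independent of everything else that an admissible rule sees. So the rule has risk at least $n/(1+u)$ on this block.

Now consider a decoder that knows $\mathcal C_j$, and put $a=n/(30K)$. If exactly one codeword has $\log\lambda(c,v)>\log N_j+a$, the decoder outputs it. Otherwise it outputs $\mu_u(v)$. The output is then projected onto the ball of radius $2\sqrt n$.

- By Markov's inequality and a union bound, the probability that some codeword other than $x$ passes the test is at most $e^{-a}=o(1)$.
- We have $nC(u)-\log N_j\ge n/(12K)-1$ and $a/\sqrt n\to\infty$. By Chebyshev's inequality, a true codeword passes with probability $1-o(1)$.

Both $x$ and $\mu_u(v)$ lie in the ball with probability $1-o(1)$. So, outside an event of probability $o(1)$, the decoder outputs $x$ on the codeword component and $\mu_u(v)$ on the Gaussian component. Its error has fourth moment $O(n^2)$, so the exceptional event contributes $o(n)$ by Cauchy–Schwarz. The expected Bayes risk of the block is therefore at most $\frac n{2(1+u)}+o(n)$.

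Given the codebooks, the squared distance to $m_u$ on this block is the risk minus the Bayes risk. Hence $\mathbb E\|F_u-m_u\|^2\ge n/6-o(n)$. Such values of $u$ make up half of $[1,2]$. By Eq. (8), the integral is at least $n/13\ge\sqrt{d\Delta}/60$. ∎

## D Proof of Theorem 6

*Proof.* Let $T_1,\dots,T_d$ be i.i.d. uniform on $[0,1]$ and independent of $x$. Let $v_a$ reveal the coordinates with $T_i\le a$. Put $r=t-\delta$ and $\omega=\mathcal H(r)-\mathcal H(u)$. Then
$$\omega=\sum_i\mathbb E\,\mathrm{KL}(P_i^u\|P_i^r).\tag{9}$$
Draw $h\sim q_\phi(\cdot|v_t)$, and let $Q$ be the law of $(h,v_t,v_r,v_u)$. Because the gap is finite, $h$ agrees with the revealed coordinates of $v_t$ almost surely.

**Step 1: a reference law.** Under $R$, draw $h$ from its marginal under $Q$, and obtain $v_t$ by masking $h$. Obtain $v_r$ from $v_t$ as under $Q$. Finally, reveal each masked coordinate $i$ of $v_t$ with probability $\delta/(1-t)$, giving it an independent value from $P_i^r$. This yields $v_u$.

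As before, the draw of $v_t$ contributes at most $\Delta$ to $\mathrm{KL}(Q\|R)$. Let $S=\{i:t<T_i\le u\}$. The draw of $v_u$ contributes
$$\mathbb E\sum_{i\in S}\log\frac1{P_i^r(x_i)}-H(x_S\mid v_t,S)\le\delta\mathcal H(r)-\delta\mathcal H(u).$$
Here we expanded $H(x_S\mid v_t,S)$ by the chain rule and conditioned each term on all other coordinates revealed in $v_u$. So $\mathrm{KL}(Q\|R)\le\Delta+\delta\omega$.

**Step 2: the labels.** Let $W=\{i:r<T_i\le u\}$, and put $b_i=1\{T_i\le t\}$ for $i\in W$. Given $(h,v_r,v_u)$, the labels are independent under $R$. The odds of $b_i=1$ against $b_i=0$ are
$$1\{h_i=x_i\}\;:\;P_i^r(x_i),$$
where $x_i$ is the value shown in $v_u$.

The divergence from a product measure is at least the sum of the marginal divergences. The odds depend on $h$ only through $e_i=1\{h_i=x_i\}$. So the chain rule and convexity give
$$\mathbb E\sum_{i\in W}\mathrm{KL}\big(Q(b_i|v_r,v_u,e_i)\,\|\,R(b_i|v_r,v_u,e_i)\big)\le\Delta+\delta\omega.\tag{10}$$

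**Step 3: exchangeability.** Under $Q$, given only $(v_r,v_u)$, the labels are independent fair coins. Let $\pi_i$ be the law of the $i$-th coordinate of a draw from $q_\phi(\cdot|v_t^{-i})$, given $(v_r^{-i},v_u^{-i})$. Then $D_i=\mathbb E[\pi_i\mid v_u^{-i}]$.

Fix $(v_r,v_u)$ and $i\in W$, and write $\alpha=\pi_i(x_i)$ and $\beta=P_i^r(x_i)$. If $b_i=1$ then $e_i=1$. If $b_i=0$ then $e_i=1$ with probability $\alpha$. So $e_i=1$ has probability $(1+\alpha)/2$. Given $e_i=1$, the probability of $b_i=0$ is $\alpha/(1+\alpha)$ under $Q$ and $\beta/(1+\beta)$ under $R$.

These two Bernoulli laws have Bhattacharyya coefficient $\rho=(1+\sqrt{\alpha\beta})/\sqrt{(1+\alpha)(1+\beta)}$. Their KL divergence is at least
$$-2\log\rho\ge1-\rho^2=\frac{(\sqrt\alpha-\sqrt\beta)^2}{(1+\alpha)(1+\beta)}.$$
Coordinate $i$ therefore contributes at least $(\sqrt\alpha-\sqrt\beta)^2/4$ to Eq. (10).

The event $i\in W$ has probability $2\delta$ and depends only on $T_i$. Given $(v_r^{-i},v_u^{-i})$, the law of $x_i$ is $P_i^u$. Hence
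$$\sum_i\mathbb E\sum_{c\in\mathcal A}P_i^u(c)\Big(\sqrt{\pi_i(c)}-\sqrt{P_i^r(c)}\Big)^2\le2\Big(\frac\Delta\delta+\omega\Big).$$
We also have $\sum_c(\sqrt{P_i^u(c)}-\sqrt{P_i^r(c)})^2\le\mathrm{KL}(P_i^u\|P_i^r)$. With Eq. (9), this gives
$$\sum_i\mathbb E\sum_{c\in\mathcal A}P_i^u(c)\Big(\sqrt{\pi_i(c)}-\sqrt{P_i^u(c)}\Big)^2\le\frac{4\Delta}\delta+6\omega .$$

For any laws $P$ and $\pi$ on $\mathcal A$,
$$\mathrm{TV}(\pi,P)=\sum_c(P(c)-\pi(c))_+\le2\sum_c\sqrt{P(c)}\,\big|\sqrt{P(c)}-\sqrt{\pi(c)}\big|.$$
By Cauchy–Schwarz, $\sum_i\mathbb E\,\mathrm{TV}(\pi_i,P_i^u)^2\le24|\mathcal A|(\Delta/\delta+\omega)$. Jensen's inequality replaces $\pi_i$ by $D_i$, which completes the proof. ∎
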